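# The Worst-Case Risk of Fixed-Time Lyapunov Certificates for Stochastic Systems under Measurement Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how likely a stochastic nonlinear system can be to miss a deadline for reaching a goal set when its controller enforces a two-power fixed-time Lyapunov inequality at a state estimate. Suppose that the estimation error leaves a given ball before the deadline with probability at most $\delta$. With no bound on the process noise, the worst-case probability of missing a deadline $t\ge T_*$, over all systems, estimators and initial states, is exactly $\min\{1,\delta+e^{-\kappa(t-T_*)}\}$. Here $T_*$ is the deterministic settling-time bound and $\kappa$ is the least relative decrease rate in the inequality. With a noise bound, the exact decay rate is identified, and the least certifiable deadline is found within a factor of two. These results correct and sharpen the risk-aware fixed-time theorem of Black, Fainekos, Hoxha and Panagou. The margin prescribed there can fail to give the stated probability at the intended deadline, and it is of larger order than necessary at high confidence. Finally, for observers that contract sufficiently in mean square, and under a growth condition, the risk is shown to decay exponentially to zero without any uniform error bound.

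## I. Introduction

Many control tasks must be finished by a deadline, whatever the initial state. For deterministic systems this can be certified by a Lyapunov function $V$ that decreases at the rate $c_1V^{\gamma_1}+c_2V^{\gamma_2}$, where $\gamma_1<1<\gamma_2$ [1]. The least deadline $T_*$ implied by this inequality is known [2]. Under process and measurement noise the settling time is random, and the designer needs the probability of missing the deadline.

The stochastic finite- and fixed-time Lyapunov theorems [3]–[6] bound the expected settling time, as does the recent belief-space design [7]. Markov's inequality then gives a risk of order $1/t$ at deadline $t$. Prescribed-time designs such as [8] obtain stronger conclusions, but use time-varying gains and strict-feedback structure.

Black, Fainekos, Hoxha and Panagou [9] introduced risk-aware fixed-time control Lyapunov functions (RA-FxT-CLFs) for general output-feedback systems. They add to $V$ a margin proportional to the Gaussian quantile of a confidence level $\hat p_g$. Their Theorem 1 asserts fixed-time stability with probability $\hat p_g(1-\delta)$, and its proof takes the deadline to be the bound $T_g$ of [1]. That proof treats the Lyapunov value as Gaussian and a bound on a mean as a bound on a median. Neither step is valid in general. The authors also name the reduction of conservatism as future work.

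The closest rigorous tail bound comes from drift analysis, which uses the exponential supermartingales of Hajek [10]. For discrete-time processes with decrease rate $\phi$, Lehre and Witt [11, Cor. 3(iii)] prove a bound whose continuous-time form is $e^{-\lambda(t-T_*)}$ with $\lambda=\inf\phi'$. Their test function $\exp(\lambda\int 1/\phi)$ is used below at large values of $V$. Time-dependent barrier functions also bound reachability probabilities [12], once a suitable function has been found. The lower bounds below draw on two ideas from the control of diffusions: switching the variance between its extreme values [13], [14], and reading a decay exponent from a nonlinear eigenvalue problem [15].

To the author's knowledge, the exact risk implied by a fixed-time inequality has not been determined before. For the two-power inequality with any margin, this paper makes the following contributions:

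1. It computes the worst-case risk exactly, for every deadline and initial level, when no noise bound is imposed (Theorem 1). The optimal rate is strictly larger than $\inf\phi'$. The deadline guarantee of [9] is shown to fail for some parameters (Corollary 1).
2. Under a noise bound, it determines the risk in excess of $\delta$ up to a factor independent of the deadline (Theorem 2). The least margin for a small excess risk $\rho$ grows like $(\ln\frac1\rho)^{1/(2\gamma_2)}$, with an explicit sharp constant. The margin of [9] grows like $(\ln\frac1\rho)^{1/2}$.
3. It removes the ceiling $1-\delta$ on the success probability, under a mean-square contraction condition on the observer, a growth condition and a smallness condition (Theorem 3).

All results concern the first arrival at the goal set. Feasibility of the Lyapunov constraint is assumed, as in [9].

## II. Preliminaries and Problem Formulation

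Write $z^+=\max\{z,0\}$ and $s\wedge t=\min\{s,t\}$. The quadratic variation of $N$ is $\langle N\rangle$, and filtrations satisfy the usual conditions. Stochastic calculus is used as in [16]. In particular, if an Itô process $Z\ge0$ has nonpositive drift before a stopping time $S$, then localization and Fatou's lemma give $\mathbb E[Z_t;\,t<S]\le\mathbb E Z_0$.

### A. Mathematical Preliminaries

Fix $c_1,c_2>0$, exponents $0<\gamma_1<1<\gamma_2$ and a *margin* $b\ge0$. For $z\ge0$ let

$$\phi(z)=c_1(z+b)^{\gamma_1}+c_2(z+b)^{\gamma_2},\qquad F(z)=\int_0^z\frac{\mathrm dr}{\phi(r)}.\tag{1}$$

Thus $F(z)$ is the time that $\dot z=-\phi(z)$ takes to reach zero, and

$$T_*\triangleq F(\infty)<T_g\triangleq\frac1{c_1(1-\gamma_1)}+\frac1{c_2(\gamma_2-1)}.\tag{2}$$

**Lemma 1 (Slowest Level).** *There is $v_*>0$ such that $\phi(z)/z$ decreases on $(0,v_*]$ and increases on $[v_*,\infty)$. Its minimum $\kappa\triangleq\phi(v_*)/v_*$ equals $\phi'(v_*)$, and $\phi''>0$ on $[v_*,\infty)$.*

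*Proof.* See Appendix I. ∎

Put $t_*=F(v_*)$. For $\vartheta,\lambda\in(0,\infty)$, let $\psi$ solve the linear equation

$$\tfrac12\vartheta^2\psi''=\phi\psi'-\lambda\psi,\qquad\psi(0)=0,\quad\psi'(0)=1.\tag{3}$$

Let $a_\lambda=\inf\{z>0:\psi''(z)=0\}$, which may be infinite, and put $R=\psi/\psi'$. Define

$$\lambda_\vartheta\triangleq\sup\{\lambda>0:a_\lambda=\infty\},\qquad\lambda_\infty\triangleq\kappa.\tag{4}$$

**Lemma 2 (Decay Rate).** *Let $\vartheta<\infty$.*

*(i) One has $a_\lambda>0$. For finite $z\in(0,a_\lambda]$, one has $0<R(z)\le z$ and $\lambda R(z)\le\phi(z)$. The last inequality is an equality exactly at $z=a_\lambda$. On this range,*

$$R'=1-2\vartheta^{-2}R(\phi-\lambda R),\tag{5}$$

$$\lambda R(z)\ge z\Big(\lambda-\frac{\phi(z)^2}{2\vartheta^2}\Big),\qquad z\le\psi(z)\le z\exp\Big(\frac2{\vartheta^2}\int_0^z\phi\Big).\tag{6}$$

*(ii) With $\bar\lambda\triangleq\inf_{z>0}\big[\phi(z)/z+\phi(z)^2/(2\vartheta^2)\big]$,*

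$$\max\Big\{\kappa,\ \frac{\phi(0)^2}{2\vartheta^2},\ \frac{\bar\lambda}3\Big\}\le\lambda_\vartheta\le\bar\lambda.\tag{7}$$

*Proof.* See Appendix II. ∎

The systems considered have the form

$$\mathrm dx_s=f(x_s,u_s)\,\mathrm ds+\sigma_x(x_s)\,\mathrm dw_s,\qquad\mathrm dy_s=h(x_s)\,\mathrm ds+\sigma_y(x_s)\,\mathrm d\tilde w_s,\tag{8}$$

with continuous coefficients, inputs $u_s\in\mathcal U$ and independent Wiener processes $w,\tilde w$. The generator is

$$\mathcal LV(x,u)=\nabla V(x)^\top f(x,u)+\tfrac12\mathrm{Tr}\big(\sigma_x(x)^\top\nabla^2V(x)\,\sigma_x(x)\big).$$

A *closed loop* is a nonexplosive solution of (8) with deterministic $x_0$, together with a progressively measurable input $u$ and a right-continuous adapted estimate $\hat x$. The main example is the observer-based loop of [9],

$$\mathrm d\hat x_s=f(\hat x_s,u_s)\,\mathrm ds+K_s\big(\mathrm dy_s-h(\hat x_s)\,\mathrm ds\big),\qquad u_s=k(s,\hat x_s).\tag{9}$$

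Write $e_s=x_s-\hat x_s$, and fix $\epsilon\ge0$ and $\delta\in[0,1)$.

**Assumption 1.** For the deadline $t$ under consideration, $\mathbb P\{\sup_{s\le t}\|e_s\|>\epsilon\}\le\delta$.

In [9] the supremum runs over all $s\ge0$. State feedback is the case $\epsilon=\delta=0$.

### B. Problem Formulation

The goal set is $\mathcal S_g=\{V\le0\}$, where $V\in\mathcal C^2$ and $V(x_0)>0$. The settling time is $\tau=\inf\{s\ge0:x_s\in\mathcal S_g\}$. The controller evaluates a surrogate $\hat{\mathcal L}V(\hat x,u)$ of the generator, which may depend on time.

**Assumption 2.** There are $L_0,L_1\ge0$ and $\vartheta\in(0,\infty]$ such that, whenever $x\notin\mathcal S_g$, $\|x-\hat x\|\le\epsilon$ and $u\in\mathcal U$,

$$V(x)\le V(\hat x)+\epsilon L_0,\qquad\mathcal LV(x,u)\le\hat{\mathcal L}V(\hat x,u)+\epsilon L_1,\qquad\|\nabla V(x)^\top\sigma_x(x)\|\le\vartheta.$$

For $\hat{\mathcal L}=\mathcal L$, one may take $L_0$ and $L_1$ to be Lipschitz constants. A different surrogate is used in [9], where Lemma 3 asserts the second inequality. The value $\vartheta=\infty$ means that no noise bound is imposed.

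**Definition 1.** The function $V$ is a **FxT-CLF with margin $b$** for a closed loop if

$$\hat{\mathcal L}V(\hat x_s,u_s)\le-\phi\big(V(\hat x_s)+\epsilon L_0\big)-\epsilon L_1\quad\text{whenever }V(\hat x_s)+\epsilon L_0>0.\tag{10}$$

This tightening for estimation error follows [9], [17]. A controller that enforces the RA-FxT-CLF inequality of [9] satisfies (10) with

$$b=\sqrt{2T_g}\,\vartheta\,\mathrm{erf}^{-1}(2\hat p_g-1).\tag{11}$$

**Definition 2.** The **worst-case risk** $\mathcal R_{\vartheta,\delta}(t,v)$ is the supremum of $\mathbb P\{\tau>t\}$ over all systems, closed loops and functions $V$ that satisfy Assumptions 1 and 2, condition (10) and $V(x_0)=v$. The data $\phi,\epsilon,\vartheta,\delta$ are held fixed. The **uniform risk** is $\mathcal R_{\vartheta,\delta}(t)=\sup_{v>0}\mathcal R_{\vartheta,\delta}(t,v)$.

Thus $1-\mathcal R_{\vartheta,\delta}(t)$ is the largest probability of fixed-time arrival that any theorem can deduce from these hypotheses.

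**Problem 1.** Determine the worst-case risk, and find the least deadline and the least margin that certify a prescribed probability.

## III. Worst-Case Risk in Fixed-Time Stabilization

This section treats unrestricted noise, bounded noise and unbounded estimation errors in turn, and then turns to control design.

Write $V_s=V(x_s)$ and $A_s=\mathcal LV(x_s,u_s)$, and let $\zeta=\inf\{s\ge0:\|e_s\|>\epsilon\}$. Assumption 1 gives $\mathbb P\{\zeta<t\}\le\delta$. Before $\tau$, Itô's formula gives $\mathrm dV_s=A_s\,\mathrm ds+\mathrm dM_s$, where $M$ is a continuous local martingale with $\mathrm d\langle M\rangle_s\le\vartheta^2\mathrm ds$. Since $\phi$ is increasing, Assumption 2 and (10) imply

$$A_s\le-\phi(V_s)\quad\text{whenever }s<\tau\text{ and }\|e_s\|\le\epsilon.\tag{12}$$

All lower bounds come from one family of planar systems.

**Lemma 3 (Slow Closed Loops).** *Let $\vartheta<\infty$. If $t<F(v)$, then $\mathcal R_{\vartheta,\delta}(t,v)=1$. If $t\ge F(v)$ and $a_\lambda<\infty$, then*

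$$\mathcal R_{\vartheta,\delta}(t,v)\ge\min\Big\{1,\ \delta+\exp\Big(-\int_{F(v)}^tg_\lambda\Big)\Big\},$$

*where $g_\lambda(s)=(\phi/R)(F^{-1}(s))$ for $0<s\le F(a_\lambda)$ and $g_\lambda(s)=\lambda$ for $s\ge F(a_\lambda)$.*

*Proof.* See Appendix III. ∎

### A. The Exact Risk without a Noise Bound

Define

$$G(s)=\begin{cases}F^{-1}(s),&0\le s\le t_*,\\ v_*e^{\kappa(s-t_*)},&s\ge t_*,\end{cases}\qquad\Gamma(t,v)=\min\Big\{1,\frac{G(F(v))}{G(t)}\Big\}.$$

**Theorem 1.** *For all $t,v>0$ and $\vartheta\in(0,\infty]$,*

$$\min\big\{1,\ \delta+\Gamma(t,v)^{1+\kappa v_*^2/(2\vartheta^2)}\big\}\le\mathcal R_{\vartheta,\delta}(t,v)\le\min\{1,\ \delta+\Gamma(t,v)\}.\tag{13}$$

*The two bounds coincide when $\vartheta=\infty$. In particular,*

$$\mathcal R_{\infty,\delta}(t)=\min\big\{1,\ \delta+e^{-\kappa(t-T_*)}\big\}\qquad\text{for }t\ge T_*.\tag{14}$$

*Proof.* If $F(v)\ge t$, then $\Gamma=1$ and Lemma 3, with any $\lambda>\lambda_\vartheta$, shows that the risk is one. Assume therefore that $F(v)<t$.

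*Upper bound.* Since $G'(t_*-)=\phi(v_*)=\kappa v_*$, the function $G$ is $\mathcal C^1$. Its logarithmic derivative $g=G'/G$ equals $\phi(G)/G$ on $(0,t_*]$ and $\kappa$ afterwards. By Lemma 1, $g$ is nonincreasing and $g\ge\kappa$.

Let $\Psi=G\circ F$, so that $\phi\Psi'=(g\circ F)\Psi$. On $[0,v_*]$ one has $\Psi(z)=z$. On $[v_*,\infty)$, Lemma 1 gives

$$\Psi''=\kappa\Psi\,(\kappa-\phi')/\phi^2\le0,$$

with equality at $v_*$. Hence $\Psi$ is $\mathcal C^2$, increasing and concave.

For $s<t$ consider $Y_s=\Psi(V_s)/G(t-s)$, stopped at

$$S=\tau\wedge\zeta\wedge\inf\{s:F(V_s)\ge t-s\}.$$

By (12) and concavity, the drift of $Y$ before $S$ is at most

$$Y_s\big[g(t-s)-g(F(V_s))\big].$$

This is nonpositive because $F(V_s)<t-s$. So $Y_{s\wedge S}$, $s<t$, is a supermartingale with values in $[0,1]$.

On $\{\tau>t,\ \zeta\ge t\}$ one has $F(V_t)>0$, so continuity forces $S<t$ and $Y_S=1$. Fatou's lemma as $s\uparrow t$ yields

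$$\mathbb P\{\tau>t,\ \zeta\ge t\}\le Y_0=\Gamma(t,v).\tag{15}$$

Adding $\mathbb P\{\zeta<t\}\le\delta$ proves the upper bound.

*Lower bound.* Let $\vartheta<\infty$ and take $\lambda=\kappa+\phi(v_*)^2/(2\vartheta^2)$. By (6), $\lambda R(z)\ge\kappa z$ for $z\le a_\lambda\wedge v_*$. If $a_\lambda>v_*$, this would give $\lambda R(v_*)\ge\phi(v_*)$, contrary to Lemma 2(i). Hence $a_\lambda\le v_*$.

It follows that $g_\lambda\le(\lambda/\kappa)g$ on $(0,F(a_\lambda)]$. The same inequality holds afterwards, since $g\ge\kappa$. Now $\Gamma=\exp(-\int_{F(v)}^tg)$ and $\lambda/\kappa=1+\kappa v_*^2/(2\vartheta^2)$, so Lemma 3 gives the lower bound.

The risk is nondecreasing in $\vartheta$, so the case $\vartheta=\infty$ follows by a limit. Finally, for $t\ge T_*$, $\sup_v\Gamma(t,v)=G(T_*)/G(t)=e^{-\kappa(t-T_*)}$. ∎

Lemma 1 gives $\kappa=\phi'(v_*)>\inf\phi'$, so the rate in (14) strictly improves the rate obtained from [11]. Also $\kappa T_*>\kappa t_*\ge1$. Hence, for $t>T_*$, the term $e^{-\kappa(t-T_*)}$ is smaller than the Markov bound $T_*/t$.

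**Remark 1.** The two sources of failure add in (14), whereas [9] multiplies the success probabilities. The upper bounds in this paper apply to every estimator, including (9). The lower bounds use plain state feedback when $\epsilon=\delta=0$. Otherwise they use a biased estimator subject to a fault, so sharpness of the term $\delta$ within the narrower class (9) is not claimed.

**Corollary 1.** *Let $c_1=c_2=1$ and $\gamma_1=1/2$. For every $p>0$ there are $\gamma_2>1$, a planar state-feedback loop enforcing the RA-FxT-CLF inequality of [9] with $\hat p_g>1/2$, and an initial state such that $\mathbb P\{\tau\le T_g\}<p$. For $p=0.39$ one may take $\gamma_2=7/2$.*

*Proof.* First let $b=0$. Then $\kappa\le\phi(1)=2$ and $F(1)<T_*<T_g$. Both $F(1)$ and $T_g$ tend to $2$ as $\gamma_2\to\infty$, so $e^{-\kappa(T_g-T_*)}\to1$. For $\gamma_2=7/2$ one has $T_g=12/5$, $T_*=2\pi/3$ and $\kappa=\frac65\,5^{1/6}$, which gives $e^{-\kappa(T_g-T_*)}>0.619$.

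As functions of $b$, $T_*$ is continuous and $\kappa$ is upper semicontinuous. By the proof of Theorem 1, a loop from Appendix III with $\epsilon=\delta=0$ therefore has risk above $1-p$ when $b>0$ is small and $v,\vartheta$ are large and finite. The hypotheses of [9] are checked at the end of that appendix. Since $b>0$, equation (11) holds with some $\hat p_g\in(1/2,1)$. ∎

The corollary refutes the deadline $T_g$ used in the proof and case studies of [9]. Under state feedback, Theorem 1 shows that a suitable other deadline always exists.

### B. The Risk under a Noise Bound

The next lemma allows the decrease condition to be violated. The violation is measured by the *lost time*

$$D_t\triangleq\int_0^{t\wedge\tau}\Big(1+\frac{A_s}{\phi(V_s)}\Big)^+\mathrm ds.$$

**Lemma 4.** *Suppose that Assumption 2 holds with $\vartheta\in(0,\infty]$. If $\Delta\ge0$ and $t\ge T_*+\Delta$, then*

$$\mathbb P\{\tau>t,\ D_t\le\Delta\}\le\exp\Big(-\lambda_\vartheta\big(\sqrt t-\sqrt{T_*+\Delta}\big)^2\Big).$$

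*Proof.* If $\vartheta<\infty$, take any $\lambda$ with $a_\lambda=\infty$. If $\vartheta=\infty$, take $\lambda=\kappa$ and $R(z)=z$, so that (5) holds with $\vartheta^{-2}=0$. In both cases $0\le\lambda R\le\phi$. For $c>0$ define

$$Q=R+\frac{c\phi}\lambda,\qquad\lambda_c=\frac\lambda{1+c},\qquad H(z)=\exp\int_0^z\frac{\mathrm dr}{Q(r)}.$$

Since $\phi/Q\le\lambda/c$, one has $1\le H\le e^{\lambda T_*/c}$. Moreover,

$$Q\ge(1+c)R,\qquad\phi-\lambda_cQ=\frac{\phi-\lambda R}{1+c}\ge0,\qquad Q'\ge R'.$$

With (5), these relations give $1-Q'\le2\vartheta^{-2}Q(\phi-\lambda_cQ)$. Now $H'=H/Q$ and $H''=H(1-Q')/Q^2$. Hence, for every finite $\sigma\in[0,\vartheta]$,

$$\tfrac12\sigma^2H''-\phi H'\le-\lambda_cH\quad\text{on }(0,\infty).$$

Before $\tau$ one has $A_s\le(\dot D_s-1)\phi(V_s)$, and $\phi H'\le(\lambda/c)H$. Therefore $H(V_s)\exp(\lambda_cs-\lambda D_s/c)$ has nonpositive drift before $\tau$. Writing $B=T_*+\Delta$, this gives

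$$\mathbb P\{\tau>t,\ D_t\le\Delta\}\le\exp\Big(\frac{\lambda B}c-\frac{\lambda t}{1+c}\Big).$$

The claim is trivial for $t=B$. For $t>B$, the choice $c=\sqrt B/(\sqrt t-\sqrt B)$ makes the exponent equal to $-\lambda(\sqrt t-\sqrt B)^2$. Taking the supremum over the admissible $\lambda$ finishes the proof. ∎

By Lemma 1 and (7), there is a unique $\bar v\ge v_*$ with $\phi'(\bar v)=\lambda_\vartheta$. Put

$$C_\vartheta=\frac{\bar v}{v_*}\exp\Big(\frac2{\vartheta^2}\int_0^{\bar v}\phi\Big).$$

As $\vartheta\to\infty$, (7) gives $\lambda_\vartheta\to\kappa$. Hence $\bar v\to v_*$ and $C_\vartheta\to1$.

**Theorem 2.** *Let $\vartheta<\infty$ and $t\ge T_*$. Then*

$$\mathcal R_{\vartheta,\delta}(t)\ge\min\big\{1,\ \delta+e^{-\lambda_\vartheta(t-T_*)}\big\},\tag{16}$$

$$\mathcal R_{\vartheta,\delta}(t)\le\delta+\min\Big\{C_\vartheta\,e^{-\lambda_\vartheta(t-T_*)},\ e^{-\lambda_\vartheta(\sqrt t-\sqrt{T_*})^2}\Big\}.\tag{17}$$

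*Proof.* For $\lambda>\lambda_\vartheta$ and $v\ge a_\lambda$, the integral in Lemma 3 equals $\lambda(t-F(v))$. Letting $v\to\infty$ and then $\lambda\downarrow\lambda_\vartheta$ proves (16).

By (12), $D_t=0$ on $\{\zeta\ge t\}$. So Lemma 4 with $\Delta=0$ gives the second bound in (17).

For the first bound, take $\lambda$ with $a_\lambda=\infty$ and define

$$\Phi(z)=\begin{cases}\psi(z),&0\le z\le\bar v,\\ \psi(\bar v)\,e^{\lambda(F(z)-F(\bar v))},&z\ge\bar v.\end{cases}$$

On $[0,\bar v]$, the function $\Phi$ is convex and solves (3). Beyond $\bar v$, it satisfies $\phi\Phi'=\lambda\Phi$ and is concave, because $\phi'\ge\lambda_\vartheta\ge\lambda$ there. At $\bar v$ its derivative jumps downwards, from $\psi/R$ to $\lambda\psi/\phi$, so the local-time term in the Itô–Tanaka formula is nonpositive.

By (12), $e^{\lambda s}\Phi(V_s)$ stopped at $\tau\wedge\zeta$ is therefore a nonnegative supermartingale. With $r=t-t_*$, and since $F(\bar v)\ge t_*$,

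$$\mathbb E[\Phi(V_r);\ r<\tau\wedge\zeta]\le e^{-\lambda r}\sup\Phi\le\psi(\bar v)\,e^{-\lambda(t-T_*)}.$$

Apply the argument for (15) from time $r$, conditionally on the past. On $\{r<\tau\wedge\zeta\}$, the conditional probability of $\{\tau>t,\ \zeta\ge t\}$ is at most

$$\Gamma(t_*,V_r)=\min\{1,V_r/v_*\}\le\Phi(V_r)/v_*,$$

where the last step uses $\Phi(z)\ge z\wedge\bar v$. By (6), $\psi(\bar v)/v_*\le C_\vartheta$. Hence $\mathbb P\{\tau>t\}\le\delta+C_\vartheta e^{-\lambda(t-T_*)}$, and $\lambda$ may approach $\lambda_\vartheta$. ∎

**Corollary 2.** *Let $0<\rho<1-\delta$, and consider the requirement $\mathcal R_{\vartheta,\delta}(t)\le\delta+\rho$.*

*(i) For a fixed margin, let $t_\rho$ be the infimum of the deadlines that meet it, and put $\ell=\lambda_\vartheta^{-1}\ln(1/\rho)$. Then*

$$T_*+\ell\le t_\rho\le\big(\sqrt{T_*}+\sqrt\ell\big)^2\le2(T_*+\ell).$$

*If $\vartheta=\infty$, then $t_\rho=T_*+\ell$.*

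*(ii) For fixed $t>0$ and $\vartheta<\infty$, let $b_\rho$ be the infimum of the margins that meet it. Then*

$$b_\rho\sim\Big(\frac{2\vartheta^2\ln(1/\rho)}{c_2^2\,t}\Big)^{1/(2\gamma_2)}\qquad\text{as }\rho\downarrow0.$$

*Proof.* The uniform risk is one for $t<T_*$, so (i) follows from (14), (16) and (17).

For (ii), the risk is nonincreasing in $b$ and exceeds $\delta$ for every $b$. Hence $b_\rho\to\infty$. As $b\to\infty$, one has $T_*\to0$ and $\phi(0)\sim\phi(1)\sim c_2b^{\gamma_2}$. By (7),

$$\frac{\phi(0)^2}{2\vartheta^2}\le\lambda_\vartheta\le\phi(1)+\frac{\phi(1)^2}{2\vartheta^2}.$$

Theorem 2 now gives

$$-\ln\big(\mathcal R_{\vartheta,\delta}(t)-\delta\big)\sim\frac{c_2^2\,b^{2\gamma_2}\,t}{2\vartheta^2},\tag{18}$$

and inverting this relation proves (ii). ∎

To claim the probability $1-\delta-\rho$ at $T_g$, rule (11) uses $b\sim\vartheta\sqrt{2T_g\ln(1/\rho)}$. The ratio of this margin to $b_\rho$ tends to infinity. By (18), the margin (11) actually achieves the excess risk $\exp(-\Theta((\ln\frac1\rho)^{\gamma_2}))$, which is eventually smaller than every power of $\rho$.

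### C. Estimation Errors without a Uniform Bound

For a stable linear observer driven by nonzero additive noise, the error is an ergodic Ornstein–Uhlenbeck process. It leaves every ball almost surely. The infinite-horizon assumption of [9] then fails, and the least $\delta$ in Assumption 1 tends to one as the deadline grows. Lemma 4 avoids this difficulty, because it charges an excursion of the error only for the time that it wastes.

**Assumption 3.** There are constants $\beta,\bar W\ge0$ and $\mu,\nu>0$, independent of $x_0$, with the following properties.

(i) $A_s\le\beta\|e_s\|^2$ whenever $s<\tau$ and $\|e_s\|>\epsilon$.

(ii) There is an Itô process $W_s\ge\|e_s\|^2$, with local martingale part $N$ and $W_0\le\bar W$, such that

$$\mathrm dW_s\le(\nu-2\mu W_s)\,\mathrm ds+\mathrm dN_s,\qquad\mathrm d\langle N\rangle_s\le4\nu W_s\,\mathrm ds.$$

For $\epsilon>0$, item (i) holds whenever $\mathcal LV$ is bounded above outside $\mathcal S_g$, as it is under [9, Assumption 2]. Item (ii) holds if $\mathrm de=\bar Ae\,\mathrm ds+\Sigma_s\,\mathrm d(w,\tilde w)$ with $\bar A$ Hurwitz and $\Sigma$ bounded. Indeed, choose $P\succeq I$ with $\bar A^\top P+P\bar A\preceq-2\mu P$, and take $W=e^\top Pe$ and $\nu\ge\sup\mathrm{Tr}(\Sigma^\top P\Sigma)$.

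**Theorem 3.** *Let $b,\epsilon>0$. Suppose that Assumptions 2 and 3 hold and that $V$ is a FxT-CLF with margin $b$. Put*

$$\alpha=\frac\nu{2\mu}\Big(\frac1{\epsilon^2}+\frac\beta{\phi(0)}\Big),\qquad\Delta_0=\alpha\Big(t+\frac{\bar W}\nu\Big).$$

*Then, for every initial state and all $t>0$ and $\Delta$ with $\Delta_0\le\Delta\le t-T_*$,*

$$\mathbb P\{\tau>t\}\le\exp\Big(-\lambda_\vartheta\big(\sqrt t-\sqrt{T_*+\Delta}\big)^2\Big)+\exp\Big(-\frac{\mu(\Delta-\Delta_0)^2}{4\alpha\Delta}\Big).\tag{19}$$

*In particular, if $\alpha<1$, the risk tends to zero exponentially in $t$, uniformly in $x_0$.*

*Proof.* Let $I=\int_0^tW_s\,\mathrm ds$. The integrand of $D_t$ vanishes when $\|e_s\|\le\epsilon$, by (12). Otherwise it is at most

$$1+\frac{\beta\|e_s\|^2}{\phi(0)}\le\frac{2\mu\alpha}\nu W_s.$$

Hence $D_t>\Delta$ implies $I>I_0\triangleq\nu\Delta/(2\mu\alpha)$.

Since $W_t\ge0$, one has $N_t\ge2\mu I-\bar W-\nu t$. Also $\langle N\rangle_t\le4\nu I$. Put

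$$d=2\mu I_0-\bar W-\nu t=\frac\nu\alpha(\Delta-\Delta_0),\qquad\theta=\frac d{4\nu I_0}\in\Big[0,\frac\mu{2\nu}\Big].$$

On $\{I>I_0\}$,

$$\theta N_t-\tfrac12\theta^2\langle N\rangle_t\ge2\theta(\mu-\theta\nu)I-\theta(\bar W+\nu t)\ge\theta d-2\theta^2\nu I_0=\frac{d^2}{8\nu I_0}.$$

The exponential of the left side has expectation at most one. Therefore $\mathbb P\{D_t>\Delta\}\le\exp(-d^2/(8\nu I_0))$, which is the second term of (19). Lemma 4 supplies the first term.

If $\alpha<1$, the choice $\Delta=(1+\alpha)t/2$ is admissible for large $t$, and both terms then decay exponentially. ∎

**Remark 2 (Stability in probability).** The process $V_{s\wedge\tau\wedge\zeta}$ is a nonnegative supermartingale. Its maximal inequality and (15) give, for all $s,z>0$,

$$\mathbb P\Big\{\sup_{r\le\tau}V_r\ge z\Big\}\le\frac{V_0}z+\Gamma(s,V_0)+\mathbb P\{\zeta<s\}.$$

The last term vanishes under state feedback. Under Assumption 3(ii) with $\bar W<\epsilon^2$, it is at most $4\nu\epsilon^2s/(\epsilon^2-\bar W-\nu s)^2$ for small $s$. This follows from Doob's inequality for $N$ stopped when $W$ reaches $\epsilon^2$. In both cases, letting $V_0\downarrow0$ and then $s\downarrow0$ shows that the loop stopped at $\tau$ is stable in probability, as measured by $V$.

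### D. Control Design with a Certified Margin

As in [9], a nominal input $u^0$ can be filtered by minimizing $\|u-u^0\|^2$ over $\mathcal U$ subject to (10). Only the choice of margin changes. Under Assumptions 1 and 2, the goal is reached by time $t$ with probability at least $1-\delta-\rho$ if $b$ satisfies either

$$\kappa\,(t-T_*)\ge\ln\frac1\rho\qquad\text{or}\qquad\phi(0)\big(\sqrt t-\sqrt{T_*}\big)\ge\vartheta\sqrt{2\ln\frac1\rho}.\tag{20}$$

The first rule follows from Theorem 1 and needs no noise bound. The second follows from (7) and (17). Since $\kappa\ge c_2b^{\gamma_2-1}$ and $T_*\to0$ as $b\to\infty$, the first rule has a solution for every $t>0$ and $\rho\in(0,1)$.

The constraint (10) is active only where $V(\hat x)>-\epsilon L_0$. In [9] it is imposed on the larger region $V(\hat x)>-\epsilon L_0-b$. For large $b$ that region contains any minimizer of $V$, where the generator cannot be negative. The present constraint does not have this obstruction.

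## IV. Numerical Case Studies

The numbers below are evaluations of the formulas above. No simulation is involved.

### A. Comparison of Certificates

Take $c_1=c_2=4$, $\gamma_1=1/2$ and $\gamma_2=3/2$, so that $T_g=1$. Let $\vartheta=1$ and $\epsilon=\delta=0$. Then

$$T_*=\frac\pi4-\frac12\arctan\sqrt b,\qquad\kappa=\frac{2(1+3z)}{\sqrt z},$$

where $z$ is the positive root of $z^2-(1+3b)z-b=0$. Table I compares bounds on $\mathbb P\{\tau>1\}$ for the margins (11). The last column uses the second bound in (17) with only the estimate $\lambda_\vartheta\ge\phi(0)^2/2$. It is shown where it improves on Theorem 1.

**Table I.** Risk at $T_g=1$ (rounded).

| $\hat p_g$ | $b$ | Stated in [9] | Markov | Rate $\inf\phi'$ [11] | Theorem 1 | Theorem 2 |
|---|---|---|---|---|---|---|
| 0.55 | 0.126 | 0.45 | 0.62 | $6.9\cdot10^{-2}$ | $3.2\cdot10^{-2}$ | – |
| 0.75 | 0.674 | 0.25 | 0.44 | $1.6\cdot10^{-2}$ | $1.3\cdot10^{-3}$ | – |
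| 0.95 | 1.645 | 0.05 | 0.33 | $2.0\cdot10^{-3}$ | $2.7\cdot10^{-5}$ | $6.2\cdot10^{-8}$ |
| 0.99 | 2.326 | 0.01 | 0.29 | $6.0\cdot10^{-4}$ | $2.9\cdot10^{-6}$ | $9.3\cdot10^{-20}$ |

### B. An Integrator with a Kalman–Bucy Filter

Let $\mathrm dx=u\,\mathrm ds+\mathrm dw$ and $\mathrm dy=x\,\mathrm ds+0.01\,\mathrm d\tilde w$. Use (9) with the stationary gain $K=100$ and $|e_0|\le0.1$. Then

$$\mathrm de=-100e\,\mathrm ds+\mathrm dw-\mathrm d\tilde w.$$

The error assumption of [9] fails for all $\epsilon$ and all $\delta<1$. Assumption 3(ii) holds with $W=e^2$, $\mu=100$, $\nu=2$ and $\bar W=0.01$.

Keep the parameters above, and take $b=1$ and $\epsilon=1/2$. Let $V$ be smooth, even and nondecreasing in $|x|$, with $V(x)=|x|-1$ for $|x|\ge1/4$. Apply

$$u=-\phi\big((|\hat x|-\tfrac12)^+\big)\,\mathrm{sat}(2\hat x),$$

where $\mathrm{sat}$ is saturation to $[-1,1]$. Assumption 2 and (10) hold with $\hat{\mathcal L}=\mathcal L$, $L_0=\vartheta=1$ and $L_1=0$.

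Before $\tau$, the drift $A_s$ is positive only if $x$ and $\hat x$ have opposite signs. In that case $|e|>1$ and $A_s\le\phi(|e|)\le\phi(1)e^2$, so one may take $\beta=12\sqrt2$. This gives $\alpha\approx0.0612$, $T_*=\pi/8$ and $\lambda_\vartheta\ge32$. With $t=2$ and $\Delta=0.21$, (19) yields

$$\mathbb P\{\tau>2\}\le e^{-13.0}+e^{-14.8}<3\cdot10^{-6}$$

for every initial state.

## V. Conclusion

The worst-case risk implied by a two-power fixed-time Lyapunov inequality was computed exactly for unrestricted noise. For bounded noise, its excess over $\delta$ was determined up to a factor independent of the deadline. The results replace the Gaussian margin rule of [9] by the rules (20), the second of which is asymptotically optimal at high confidence. For sufficiently contracting observers, the uniform error bound was removed.

A closed form for the risk at finite $\vartheta$ is not obtained here. The behavior after the first arrival and the path-integral certificate of [9] are also left for future work.

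## Appendix I. Proof of Lemma 1

For $z>0$,

$$\phi''(z)=(z+b)^{\gamma_1-2}\big[c_2\gamma_2(\gamma_2-1)(z+b)^{\gamma_2-\gamma_1}-c_1\gamma_1(1-\gamma_1)\big].$$

So there is $z_0\ge0$ with $\phi''<0$ on $(0,z_0)$ and $\phi''>0$ on $(z_0,\infty)$. If $b=0$, then $z_0>0$.

The function $j(z)=z\phi'(z)-\phi(z)$ satisfies $j'=z\phi''$, $j(0+)=-\phi(0)$ and $j(\infty)=\infty$. Hence it has a unique positive zero $v_*>z_0$, and it is negative before $v_*$ and positive afterwards. Since $(\phi(z)/z)'=j(z)/z^2$, all claims follow. ∎

## Appendix II. Proof of Lemma 2

(i) As $z\downarrow0$, one has $\phi(z)/z\to\infty$. So the right side of (3) is positive for small $z>0$, and $a_\lambda>0$. On $[0,a_\lambda]$ the function $\psi$ is convex, which gives $\psi'\ge1$ and $z\le\psi\le z\psi'$.

Equation (3) reads $\frac12\vartheta^2\psi''=\psi'(\phi-\lambda R)$. This proves the claims about $\lambda R\le\phi$. Together with $R'=1-R\psi''/\psi'$, it proves (5). It also gives $(\ln\psi')'\le2\phi/\vartheta^2$, and hence the upper bound on $\psi$.

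Finally, $R(\phi-\lambda R)\le\phi^2/(4\lambda)$. So $R'\ge1-\phi(z)^2/(2\lambda\vartheta^2)$ on $[0,z]$, and integration gives the first inequality in (6).

(ii) If $a_\lambda=\infty$, then (6) and $\lambda R\le\phi$ give $\lambda\le\bar\lambda$. If $\lambda<\kappa$, then $\lambda R(z)\le\lambda z<\phi(z)$ up to $a_\lambda$, so $a_\lambda=\infty$. Thus $\kappa\le\lambda_\vartheta\le\bar\lambda$.

Let $z_1$ solve $z_1\phi(z_1)=\vartheta^2$. Let $\Lambda$ be the minimum of $\phi(z)/z$ on $(0,z_1]$, attained at $z_2$. Take $\lambda<\Lambda/2$, so that $\lambda z_1<\phi(z_1)/2$.

If $R(z)=z_1$ for some $z\le a_\lambda$, then $z\ge z_1$ and (5) gives $R'(z)<1-z_1\phi(z_1)/\vartheta^2=0$. This is impossible at the first such $z$. Hence $\lambda R(z)\le\lambda(z\wedge z_1)<\phi(z)$ up to $a_\lambda$, and so $a_\lambda=\infty$. Therefore $\lambda_\vartheta\ge\Lambda/2$.

Since $z_2\phi(z_2)\le\vartheta^2$,

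$$\frac{\phi(0)^2}{\vartheta^2}\le\frac{\phi(z_2)^2}{\vartheta^2}\le\Lambda.$$

This gives $\phi(0)^2/(2\vartheta^2)\le\Lambda/2$ and $\bar\lambda\le3\Lambda/2$, which completes the proof of (7). ∎

## Appendix III. Proof of Lemma 3

Assume first that $t\ge F(v)$. Write $a=a_\lambda$ and $q=\phi/R$ on $(0,a]$. By Lemma 2 and (3),

$$q\ge\lambda,\qquad q(a)=\lambda,\qquad\phi\psi'=q\psi,\qquad\tfrac12\vartheta^2\psi''=(q-\lambda)\psi.\tag{21}$$

*Step 1: a scalar diffusion below a moving ceiling.* Fix $t'\in(t,t+F(a))$. For $s\in[0,t]$ define

$$m(s)=F^{-1}\big((t'-s)\wedge F(a)\big),\qquad\chi(s,z)=\min\{1,(m(s)-z)^+/\eta\},$$

where $0<\eta<m(t)/2$. Let $X$ solve

$$\mathrm dX_s=-\phi(X_s)\,\mathrm ds+\vartheta\chi(s,X_s)\,\mathrm dw_s,\qquad X_0=v,$$

absorbed at zero. The coefficients are locally Lipschitz on $(0,\infty)$, and the noise vanishes above the ceiling $m$.

Put $s_0=(F(v)-F(a))^+<t$. On $[0,s_0]$ the motion is deterministic, and $X_{s_0}=v\wedge a\le m(s_0)$. On any interval where $X>m$, the function $F(X)$ has slope $-1$, while $F(m)$ has slope at least $-1$. So $F(X)-F(m)$ cannot become positive after $s_0$. Thus $X\le m\le a$ on $[s_0,t]$.

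*Step 2: its survival probability.* By (21), the drift of $\psi(X)$ on $[s_0,t]$, before absorption, is

$$-\psi(X)\big[\chi^2\lambda+(1-\chi^2)q(X)\big].$$

Let $\omega$ be the modulus of continuity of $q$ on $[m(t)/2,a]$. If $\chi<1$, then $m-\eta<X\le m$. Since also $\lambda\le q(m)$, the bracket is at most

$$q(m(s))+\omega(\eta)=g_\lambda(t'-s)+\omega(\eta).$$

Hence $\psi(X_s)\exp\int_{s_0}^s[g_\lambda(t'-r)+\omega(\eta)]\,\mathrm dr$ is a bounded submartingale. Because $\psi(0)=0$ and $X_t\le m(t)$,

$$\psi(m(t))\,\mathbb P\{X_t>0\}\ge\mathbb E\psi(X_t)\ge\psi(X_{s_0})\exp\Big(-\int_{t'-t}^{t'-s_0}g_\lambda-t\omega(\eta)\Big).$$

On $(0,F(a)]$, the derivative of $\ln\psi\circ F^{-1}$ is $g_\lambda$. Also $F(m(t))=t'-t$ and $F(X_{s_0})=F(v)-s_0$. Therefore

$$\mathbb P\{X_t>0\}\ge\exp\Big(-\int_{F(v)-s_0}^{t'-s_0}g_\lambda-t\omega(\eta)\Big)=\exp\Big(-\int_{F(v)}^{t'}g_\lambda-t\omega(\eta)\Big).\tag{22}$$

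The equality is trivial if $s_0=0$. If $s_0>0$, it holds because $g_\lambda=\lambda$ on both intervals.

*Step 3: a time-invariant planar loop.* Let $r_0=b+\epsilon+2$. Let $V$ be a smooth, 1-Lipschitz, radial function on $\mathbb R^2$, nondecreasing in $\|x\|$, with $V(x)=\|x\|-r_0$ for $\|x\|\ge1$. Let $J$ be rotation by $\pi/2$, and let $\angle x\in[0,\pi]$ be the unsigned angle between $x$ and $(1,0)$. For $0<\eta'<(v\wedge m(t))/4$, put $\xi(z)=\min\{1,(z/\eta'-1)^+\}$. With scalar noise, define

$$f(x,u)=u\nabla V(x)+\frac\pi tJx,\qquad\sigma_x(x)=\vartheta\,\chi\Big(\frac t\pi\angle x,\,V(x)\Big)\,\xi(V(x))\,\nabla V(x).$$

Start from $x_0=(r_0+v,0)$, and use

$$\hat x=x-\epsilon\nabla V(x),\qquad u=-\phi\big((V(\hat x)+\epsilon)^+\big)\min\{1,\|\hat x\|\}.$$

For $\|x\|\ge1$, the Hessian of $V$ annihilates the radial direction, so $\mathcal LV(x,u)=u$. Hence Assumption 2 and (10) hold with $\hat{\mathcal L}=\mathcal L$, $L_0=1$ and $L_1=0$.

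Until time $t\wedge\tau$, the polar angle of $x_s$ equals $\pi s/t$ and so serves as a clock. Consequently $V(x_s)=X_s$ for $s\le t$, until $X$ reaches $2\eta'$. Let $\tau'$ be the first time at which $V(x_s)=\eta'$. Then

$$\rho'\triangleq\mathbb P\{\tau'>t\}\ge\mathbb P\Big\{\min_{s\le t}X_s>2\eta'\Big\},$$

and the right side tends to $\mathbb P\{X_t>0\}$ as $\eta'\downarrow0$.

*Step 4: an estimator fault.* Toss an independent coin whose probability $p$ of heads satisfies $p(1-\rho')=\min\{\delta,1-\rho'\}$, with $p=0$ if $\delta=0$. On heads, set $\hat x_s=0$ for $s\ge\tau'$. From then on the constraint (10) is inactive, the input and the noise vanish, and $V$ remains at $\eta'$.

The error exceeds $\epsilon$ by time $t$ with probability $p(1-\rho')\le\delta$, so Assumption 1 holds. Moreover,

$$\mathbb P\{\tau>t\}\ge\rho'+p(1-\rho')=\min\{1,\rho'+\delta\}.$$

Let $\eta'\downarrow0$, then $\eta\downarrow0$, and then $t'\downarrow t$. By (22), this proves the claimed bound. If $t<F(v)$, the loop of Step 3 with $\sigma_x=0$ has $\tau=F(v)>t$. ∎

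*Hypotheses of [9], for Corollary 1.* Let $\epsilon=\delta=0$ and $b>0$. The loop above is then a time-invariant state feedback with locally Lipschitz data. The origin is an equilibrium, the goal set is a disc, and outside that disc $V$ is the distance to it. The state stays in the compact disc $\{V\le\max(v,a)\}$, so the inputs range over a compact set and the boundedness assumptions hold. The supremum of $\|\nabla V^\top\sigma_x\|$ equals $\vartheta$. Finally, on all of $\{V>-b\}$,

$$\mathcal LV=-\phi(V^+)\le-c_1(V+b)^{\gamma_1}-c_2(V+b)^{\gamma_2},$$

which is the RA-FxT-CLF inequality for state feedback.
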